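# A first-order convergence proof for nonlinearly preconditioned gradient flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a simpler proof of the convergence theorem of Oikonomidis, Bodard, Quan and Patrinos for nonlinearly preconditioned gradient flows of convex costs. The proof consists of two differential inequalities, obtained from the convexity of the conjugate reference function and of the cost. It uses no Hessian, no derivative of a time-weighted Lyapunov function, and no change to mirror coordinates. All four assertions follow for costs that are only continuously differentiable, and without strong convexity of the reference function. A short additional step gives the optimal constant in the bound on the suboptimality gap.

## I. Introduction

Nonlinear preconditioning modifies gradient descent by passing each gradient through the map $\nabla\phi^*$, where $\phi^*$ is the conjugate of a *reference function* $\phi$. The resulting methods were developed in [2]–[4] and include forms of gradient clipping and normalization. Small stepsizes lead to the flow

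$$
\dot x(t)=-\nabla\phi^*(\nabla f(x(t))),\qquad x(0)=x_0. \tag{1}
$$

The main theorem of Oikonomidis, Bodard, Quan and Patrinos [1, Thm. II.4] describes (1) for convex $f$. It states that $\phi^*(\nabla f(x(t)))$ is nonincreasing and of order $1/t$. For isotropic $\phi$, the gradient norm and the distance to each minimizer are also nonincreasing, and one further condition gives a $1/t$ rate for the cost.

The proof in [1] differentiates four quantities: $\phi^*(\nabla f(x(t)))$, the squared distance to a minimizer, and two time-weighted Lyapunov functions. It uses the Hessian of $f$, the equality case of the Fenchel–Young inequality, and a lemma from [4]. The only other route we know, also discussed in [1], goes through the *mirror flow* analysis of [5]. That route needs Legendre assumptions, again uses a Hessian, and does not give the isotropic assertions.

Our proof follows a *tilted cost* $f-\langle y,\cdot\rangle$ along the trajectory. The flow strictly decreases this function whenever $\phi^*(\nabla f(x))>\phi^*(y)$. On the other hand, every point already minimizes the cost tilted by its own gradient. Hence $\phi^*(\nabla f(x))$ cannot rise. The same inequality at $y=0$ gives its rate of decay.

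The ingredients have precedents. The tilted inequality is a dual form of the usual Bregman estimate for mirror flows [5], [6], and dual Bregman estimates underlie the discrete analysis in [2]. Proving monotonicity by testing at a point of the trajectory is a known device for *evolution variational inequalities* [7, Thm. 3.3], [8, Thm. 2.4]. Our distance estimate is the one used in [1], and integrating a monotone quantity to obtain a rate is classical, see for instance [5, Thm. 2]. We combine these ideas directly and invoke none of these results.

### A. Contribution

- We prove all of [1, Thm. II.4] from two first-order inequalities. The gradient $\nabla f(x(t))$ is never differentiated, so the proof works under weaker hypotheses. Its first half applies unchanged to nonsmooth preconditioners.
- We improve the bound of [1] on the suboptimality gap by a factor of four, and show that this is optimal for every admissible isotropic reference function.

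### B. Notation

We use the Euclidean inner product and norm on $\mathbb R^n$ and write $\overline{\mathbb R}=\mathbb R\cup\{\infty\}$. The conjugate of $\phi$ is $\phi^*(y)=\sup_v\{\langle y,v\rangle-\phi(v)\}$. We set $f_\star=\inf f$ and $D_f(x,z)=f(x)-f(z)-\langle\nabla f(z),x-z\rangle$. The *gradient inequality* for a differentiable convex function $F$ is $\langle\nabla F(a),b-a\rangle\le F(b)-F(a)$. We say "nonincreasing" where [1] says "decreasing".

## II. Convergence guarantees from two gradient inequalities

We work under the following conditions.

**Assumption II.1.**

1. $f\in\mathcal C^1(\mathbb R^n)$ is convex and has a minimizer.
2. $\phi:\mathbb R^n\to\overline{\mathbb R}$ satisfies $\phi\ge0=\phi(0)$, and $\phi^*$ is finite and differentiable on $\mathbb R^n$.

The definition of the conjugate gives $\phi^*\ge0=\phi^*(0)$, and therefore $\nabla\phi^*(0)=0$.

*Remark II.2.* In [1, Thm. II.4], $f$ is convex, $\mathcal C^2$ and level-bounded. The function $\phi$ is proper, lower semicontinuous, strongly convex, essentially smooth and even, with $\phi\ge0=\phi(0)$. These hypotheses imply Assumption II.1, because a continuous level-bounded function attains its minimum and the conjugate of such a $\phi$ is finite with a Lipschitz gradient [9, Prop. 12.60]. Such a $\phi$ is also differentiable near $0$, since its domain is convex, symmetric and has nonempty interior. The same applies to the scalar function $h$ below, on which [1] imposes the same hypotheses. The next theorem therefore contains that of [1].

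**Theorem II.3.** *Under Assumption II.1, every $\mathcal C^1$ solution $x:[0,\infty)\to\mathbb R^n$ of (1) has the following properties.*

*(i) $\phi^*(\nabla f(x(t)))$ is nonincreasing.*

*(ii) $V(t):=t\,\phi^*(\nabla f(x(t)))+f(x(t))$ is nonincreasing, and*

$$
\phi^*(\nabla f(x(t)))\le\frac{f(x_0)-f_\star}{t}\qquad(t>0).
$$

*Suppose in addition that $\phi=h\circ\|\cdot\|$, where $h:\mathbb R\to\overline{\mathbb R}$ is even, and is finite and differentiable near $0$. Fix any $x^\star\in\operatorname{argmin}f$.*

*(iii) $\|\nabla f(x(t))\|$ and $\|x(t)-x^\star\|$ are nonincreasing.*

*(iv) If ${h^*}'(r)/r$ is nonincreasing on $(0,\infty)$ and $\nabla f(x_0)\ne0$, then*

$$
f(x(t))-f_\star\le\frac{\|\nabla f(x_0)\|\,\|x_0-x^\star\|^2}{2\,{h^*}'(\|\nabla f(x_0)\|)\,t}\qquad(t>0).
$$

If $\nabla f(x_0)=0$, the quotient in (iv) is undefined, and (iii) shows that the trajectory rests at a minimizer. The factor $2$ is absent from the statement in [1], although the proof there also yields it.

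*Proof.* Write

$$
p(t)=\nabla f(x(t)),\qquad H(t)=\phi^*(p(t)),\qquad e(t)=f(x(t))-f_\star .
$$

For every fixed $y\in\mathbb R^n$, the gradient inequality for $\phi^*$ gives

$$
\frac{d}{dt}\bigl(f(x)-\langle y,x\rangle\bigr)=\langle\nabla\phi^*(p),y-p\rangle\le\phi^*(y)-H. \tag{2}
$$

"(i)": Let $s<t$, and let $r$ be the last minimizer of the continuous function $H$ on $[s,t]$. If $r<t$, then (2) with $y=p(r)$ has a negative right-hand side on $(r,t]$, so $f-\langle p(r),\cdot\rangle$ is smaller at $x(t)$ than at $x(r)$. This is impossible, since that function is convex and its gradient vanishes at $x(r)$. Thus $r=t$ and $H(t)\le H(s)$.

"(ii)": For $y=0$, (2) reads $\dot e\le-H\le0$. By (i), for $0\le s<t$,

$$
e(s)-e(t)\ge(t-s)H(t)\ge tH(t)-sH(s).
$$

This says that $V(t)\le V(s)$, and $s=0$ gives the rate.

"(iii)": Since $h(0)=h'(0)=0$, for each $r>0$ we have $r\sigma-h(\sigma)>0$ for small $\sigma>0$. Hence $h^*(r)>0$. Maximizing over directions in the definition of $\phi^*$ gives $\phi^*=h^*\circ\|\cdot\|$. Thus $h^*$ is differentiable on $(0,\infty)$, and convexity gives ${h^*}'(r)\ge h^*(r)/r>0$. As $H=h^*(\|p\|)$, the first claim follows from (i).

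Moreover, $\nabla\phi^*(p)=\alpha(\|p\|)\,p$, where $\alpha(r):={h^*}'(r)/r$ for $r>0$ and $\alpha(0):=0$. The gradient inequality for $f$ gives the second claim:

$$
\frac{d}{dt}\tfrac12\|x-x^\star\|^2=\alpha(\|p\|)\langle p,x^\star-x\rangle\le-\alpha(\|p\|)\,e\le0. \tag{3}
$$

"(iv)": Put $\alpha_0=\alpha(\|p(0)\|)>0$. By (iii), $\alpha(\|p\|)\ge\alpha_0$ whenever $p\ne0$, while $e=0$ whenever $p=0$. Since $e$ is nonincreasing, integrating (3) yields

$$
\tfrac12\|x_0-x^\star\|^2\ge\alpha_0\int_0^te(s)\,ds\ge\alpha_0\,t\,e(t).\qquad\blacksquare
$$

*Remark II.4.* The proof does not use uniqueness of solutions. Under the hypotheses of [1], exactly one global solution exists, for the reason given there: the vector field is locally Lipschitz, and $\dot e\le0$ confines the trajectory to a compact level set.

*Remark II.5.* Inequality (2) holds with any subgradient of $\phi^*$ at $p$ in place of $\nabla\phi^*(p)$. Thus (i) and (ii) remain valid for finite, nondifferentiable $\phi^*$ and all locally absolutely continuous solutions of $\dot x\in-\partial\phi^*(\nabla f(x))$. One simply reads (2) almost everywhere. Taking $\phi^*$ to be the Euclidean or $\ell_1$ norm covers the normalized and signed flows of [10].

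The theorem of [1] is now proved. To obtain the best constant in (iv), we keep the two terms discarded in the last display. The argument is a continuous-time version of the tight analysis of gradient descent, found by Drori and Teboulle [11] and made elementary by Teboulle and Vaisbourd [12]. The example is adapted from [11].

**Proposition II.6.** *In Theorem II.3(iv), the factor $2$ can be replaced by $4$. For no admissible $h$ can it be replaced by a larger constant, even if $f$ is required to be $\mathcal C^\infty$ and level-bounded.*

*Proof.* Fix $t>0$ and put $g=\|p(t)\|$, $d=\|x(t)-x^\star\|$ and $\tau=\alpha_0t$. On $[0,t]$ we have $-\dot e=\alpha(\|p\|)\|p\|^2\ge\alpha_0g^2$, so $e(s)\ge e(t)+\alpha_0(t-s)g^2$. Integrating (3) now gives

$$
\|x_0-x^\star\|^2\ge2\tau e(t)+\tau^2g^2+d^2\ge2\tau e(t)+2\tau gd\ge4\tau e(t),
$$

where $e(t)\le gd$ by the gradient inequality.

For optimality, take $n=1$, fix $G,t>0$, and put $v={h^*}'(G)$. Given $0<\varepsilon<tv$, choose a smooth, even, convex $f$ with $f(0)=0$ and $f'=G$ on $[\varepsilon,\infty)$. Take $x^\star=0$ and $x_0=2tv$. Then $x(s)=(2t-s)v$ on $[0,t]$, so $e(t)\ge G(tv-\varepsilon)$. The bound with factor $4$ equals $Gtv$, and $\varepsilon$ is arbitrarily small. ∎

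## III. Mirror flow and optimal control

Choosing $y=\nabla f(z)$ in (2) gives

$$
\frac{d}{dt}D_f(x(t),z)\le\phi^*(\nabla f(z))-\phi^*(\nabla f(x(t))).
$$

When $\nabla f$ is invertible, this is the Bregman estimate for a mirror flow with objective $\phi^*$. Writing it as a tilt removes the need for invertibility.

In [1], the same duality is used to import an optimal control theorem from [5]. For completeness we prove that statement as well. The argument is the verification argument of [5, Thm. 1] in the present variables, and we claim no novelty for it.

Assume the hypotheses of [1] listed in Remark II.2, and let $f$ be strictly convex with minimizer $x^\star$. Consider $\dot x=u$ with $x(0)=x_0$ and $u$ locally integrable. Call $u$ *stabilizing* if $x(t)\to x^\star$, and set

$$
q(x,u)=\phi^*(\nabla f(x))+\phi(-u),\qquad E(x)=D_f(x,x^\star)=f(x)-f_\star .
$$

**Theorem III.1.** *Every control satisfies*

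$$
\int_0^tq(x(s),u(s))\,ds\ge E(x_0)-E(x(t))\qquad(t\ge0). \tag{4}
$$

*The minimum of $\int_0^\infty q(x(s),u(s))\,ds$ over stabilizing controls is $E(x_0)$, and the feedback $u=-\nabla\phi^*(\nabla f(x))$ attains it. Moreover, $E$ is a global Lyapunov function for (1).*

*Proof.* The Fenchel–Young inequality gives $q(x,u)\ge-\langle\nabla f(x),u\rangle=-\frac{d}{dt}E(x)$, with equality for the stated feedback. Integration proves (4), with equality along (1).

Since $\phi(0)=0$ and $\nabla\phi(0)=0$, for $y\neq0$ and small $\sigma>0$ we have $\phi^*(y)\ge\sigma\|y\|^2-\phi(\sigma y)>0$. By (2), $E$ therefore has a negative derivative along (1) away from $x^\star$. It is also level-bounded, and positive except at $x^\star$, so it is a global Lyapunov function.

In particular, the trajectory of (1) is bounded. By Theorem II.3(ii), each of its cluster points $z$ satisfies $\phi^*(\nabla f(z))=0$, and so equals $x^\star$. The feedback is thus stabilizing, and letting $t\to\infty$ in (4) completes the proof. ∎

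## IV. Conclusion

The convergence theorem for convex nonlinearly preconditioned gradient flows reduces to two gradient inequalities. The one for $\phi^*$, applied to tilted costs, gives both the monotonicity and the rate of the stationarity measure. The one for $f$ gives the distance and cost estimates in the isotropic case, where the optimal constant is $1/4$. For general reference functions the velocity need not be parallel to the gradient, so (3) is unavailable, and we have not addressed sharp cost estimates in that setting.
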